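# The Limits of Convex Exploration in Causal Bandits with Adaptive Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In a causal bandit with adaptive context, each intervention determines the distribution of the context in which the next one is made. Madhavan et al. (2024) explore the two-stage problem by solving a convex program, and ask whether the $L$-stage problem also reduces to convex exploration. We answer this question, measuring a learner against the minimax simple regret of the given instance. With $k$ two-armed final contexts, convex exploration is within a factor $\widetilde O(k^{1/4})$ of this benchmark at every depth. We prove that neither a few more design phases nor a better polynomial-time algorithm can improve the exponent.

First, for every $B$ there is an instance of depth $\log_2B+O(1)$ on which $B+1$ batches beat $B$ batches by a factor $\widetilde\Omega(k^{1/4}/B^2)$. Optimal exploration can therefore need a number of designs exponential in the depth. Second, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time learner achieves a factor $k^{1/4-\delta}$, even at depth three, and no efficiently computable parameter approximates the minimax regret within that factor. Both results follow from a lifting theorem that turns query complexity into simple regret, on tabular instances with known transitions and unrestricted rewards.

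## 1 Introduction

Work on causal bandits, beginning with Lattimore et al. (2016), aims at guarantees that reflect the structure of the instance. The ideal result consists of a parameter that can be computed from that structure, an efficient algorithm whose regret the parameter controls, and a matching lower bound.

Madhavan et al. (2024) pursue this program for adaptive contexts. Their learner intervenes once, is moved to one of $k$ random contexts, intervenes again, and receives a reward. A convex program chooses the frequencies of the first intervention. Its value $\lambda$ controls the simple regret, and they prove a matching lower bound for a family of deterministic transitions. They leave open whether problems with $L$ stages reduce to convex exploration too.

The convex program itself extends to $L$ stages without difficulty. The substance of the question is whether it explores optimally, and if not, whether some other program or a short sequence of programs does. We show that none does, and we determine the exponent of the unavoidable loss.

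**Motivating Example:** A trial picks a recruitment channel, observes a patient, assigns a first treatment, observes the response, and assigns a second treatment. Registries already describe how patients move between these stages, so only the final outcomes are unknown. The investigators examine outcomes at a few interim analyses, and redesign the trial after each. How many analyses, and how much computation, do they need to use their patients as well as possible?

### 1.1 Our Contributions

**1.** We prove an unconditional hierarchy for batches (Theorem 2). One additional batch can reduce the regret by nearly $k^{1/4}$. Optimal exploration can require $2^{L-2}$ batches at depth $L$, and $k^{1/8-\delta}$ batches at depth $O(\log k)$.

**2.** We prove that coming within $k^{1/4-\delta}$ of the minimax regret is NP-hard under randomized reductions, already at depth three (Theorem 3). Estimating the minimax regret within this factor is equally hard, so no efficiently computable replacement for $\lambda$ is tight on all instances.

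**3.** We show that the exponent $1/4$ in both results is optimal. One batch of convex exploration attains it in polynomial time at every depth (Theorem 1). In terms of the number of rounds, the loss is a factor of about $\sqrt k$.

**4.** Our main tool is a lifting theorem (Theorem 4). It converts a query problem into an instance whose minimax regret reflects the number of queries, the rounds of adaptivity, and the running time that the problem needs.

### 1.2 Additional Related Work

| Description | Reference |
|---|---|
| Convex exploration at depth two | Madhavan et al. (2024) |
| History-free context selection is optimal for a fixed target distribution | Shahverdikondori et al. (2026) |
| Polynomial gap between fixed designs and adaptivity in linear bandits | Maiti et al. (2026) |
| $O(L+\log\log T)$ batches suffice for worst-case tabular regret | Zhang et al. (2022) |
| $\Omega(\log\log d)$ batches are needed with $d$ linear features | Johnson et al. (2024) |
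| Hardness of learning with linear value functions and exponentially many states | Kane et al. (2022) |
| Batch hierarchy and NP-hardness on known tabular instances, with the optimal exponent | **This work** |

The closest result is that of Maiti et al. (2026), who separate fixed designs from adaptive sampling on a union of Euclidean balls. Their learner estimates the value of every ball and then learns only the best one. We use the same principle in Appendix C; see also Kong et al. (2020) and Meisami (2026) on estimating optimal values. Theorem 2 separates every level of adaptivity from the next. It thus also limits phased design methods, such as that of Wagenmaker and Jamieson (2022), which consult the rewards only $\mathrm{poly}(L,\log T)$ times.

For tabular problems, Dann et al. (2018) show that one particular algorithm is NP-hard to run. Boone and Maillard (2025) show that an asymptotic regret bound is hard to evaluate over discrete model classes. Theorem 3 concerns all learners and places no restriction on the rewards.

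Our proofs borrow multilevel Monte Carlo (Giles, 2008), the design argument of Kiefer and Wolfowitz (1960), pointer chasing (Nisan and Wigderson, 1993), and the midpoint recursion of Savitch (1970). They also use the standard ideas of exact penalties, XOR secret sharing, and pruning a list of witness prefixes. Canonne and Gur (2017) earlier transferred a round hierarchy from decision trees to property testing by encoding the input.

## 2 Notations and Preliminaries

**Instances:** An instance has a finite set of contexts, one of which is the start context. Each intervention at a non-final context specifies a distribution over next contexts. The transition graph is acyclic, and the *depth* $L$ is the largest number of contexts on a path. Inserting contexts with a single intervention makes it strictly layered. The transitions are given to the learner as an explicit table.

**Reward:** There are $k$ reachable final contexts. Each has two interventions, called *arms*, with Bernoulli rewards. The $2k$ means are unknown and range over all of $[0,1]^{2k}$.

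**Causal Graphs:** A context with $A$ interventions is realized by a parallel causal graph on $A-1$ variables that equal $0$ unless intervened upon. The choices are $do()$ and $do(X_j=1)$. Hence our lower bounds need only the simplest causal graphs. For $L=2$ we obtain the model of Madhavan et al. with causal thresholds $m_i=2$.

**Policy:** A policy $\pi$ picks an intervention at each context, and $\mathrm{val}(\pi)$ is its expected reward. Let $\mathcal P\subseteq\mathbb R^k$ be the convex hull of the distributions that policies induce on final contexts.

**Simple Regret:** A learner $\mathcal A$ plays at most $T$ rounds from the start context and returns a policy $\widehat\pi$. Define

$$\mathrm{Regret}_T(\mathcal A)=\sup_{\text{means}}\ \mathbb E\big[\max_\pi\mathrm{val}(\pi)-\mathrm{val}(\widehat\pi)\big],\qquad \mathrm{Regret}^*_T=\inf_{\mathcal A}\mathrm{Regret}_T(\mathcal A).$$

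The transitions stay fixed in this definition, so $\mathrm{Regret}^*_T$ is a property of the instance.

**Batches:** A $B$-batch learner sees contexts immediately, but sees rewards only on request. It makes at most $B$ requests, at times it may choose adaptively, and each request reveals all rewards so far. We write $\mathrm{Regret}^B_T$ for the infimum over such learners.

Throughout, $k\ge16$ and $T\ge k^3$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide absolute constants and fixed powers of $\log T$.

## 3 Main Algorithm and its Analysis

The parameter of Madhavan et al. extends to every depth as

$$\lambda=\min_{\mu\in\mathcal P}\ \max_{p\in\mathcal P}\Big(\sum_{i=1}^kp_i\sqrt{2/\mu_i}\Big)^2.\tag{1}$$

> **Algorithm 1: Convex exploration at depth $L$**
> 1. Find $\mu\in\mathcal P$ that solves (1) within a factor of two.
> 2. For $T$ rounds, play a randomized policy with final distribution $\mu$, and pull a uniformly random arm.
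> 3. Return the best policy for the empirical means.

**Theorem 1.** *Algorithm 1 uses one batch and polynomial time. On every instance, $\lambda\le 2k$ and*

$$\mathrm{Regret}_T(\text{Algorithm 1})\in O\Big(\sqrt{\frac{\lambda\log T}{T}}\Big),\qquad \mathrm{Regret}^*_T\ \ge\ \frac{1}{80\,k^{1/4}}\sqrt{\frac{\lambda}{2T}}.$$

Thus Algorithm 1 is within $O(k^{1/4}\sqrt{\log T})$ of the minimax regret. Its regret is also $\widetilde O(\sqrt{k/T})$ on every instance. The proof is in Appendix A.

## 4 Analysis of the Lower Bounds

We now state the main results. In both, regret about $k^{1/4}/\sqrt T$ is attainable, but a restricted learner is held near the rate $\sqrt{k/T}$ that needs no structure at all.

**Theorem 2 (Batch hierarchy).** *Let $B\ge1$, and let $W$ be a power of two above an absolute constant. There is an instance of depth $\lceil\log_2(B+1)\rceil+2$ and size $\mathrm{poly}(k)$, with $(BW)^2\le k\le(BW)^2\,\mathrm{polylog}(BW)$, such that for all $T\ge k^3$,*

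$$\mathrm{Regret}^{B+1}_T\in\widetilde O\Big(\frac{B^{1/2}k^{1/4}}{\sqrt T}\Big),\qquad \mathrm{Regret}^{B}_T\in\widetilde\Omega\Big(\frac{k^{1/2}}{B^{3/2}\sqrt T}\Big).$$

*The same bounds hold for an instance of depth three and size $k^{O(B)}$.*

**Theorem 3 (Computational hardness).** *Fix $\delta\in(0,1/4)$ and an integer $\gamma\ge3$, and let $T=k^\gamma$.*

*(a) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time learner has regret at most $k^{1/4-\delta}\,\mathrm{Regret}^*_T$ on all depth-three instances with large $k$.*

*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm computes, for all such instances, a number between $\mathrm{Regret}^*_T$ and $k^{1/4-\delta}\,\mathrm{Regret}^*_T$.*

*(c) Unless $\mathsf{UP}\subseteq\mathsf{P/poly}$, there is a fixed sequence of depth-three instances of size $\mathrm{poly}(k)$ with $\mathrm{Regret}^*_T\le k^{1/4+\delta}/\sqrt T$, on which every learner given by polynomial-size circuits has regret above $k^{1/2-\delta}/\sqrt T$ infinitely often.*

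Here $\mathsf{UP}$ is the class of NP languages with unique witnesses. The assumption in (c) holds, for example, if factoring is hard for circuits. Part (c) says that even unlimited preprocessing of the transitions does not close the gap.

**Verifiers:** Both theorems come from one construction. A *memory* $a\in\{0,1\}^{d\times n}$ consists of blocks $0,\dots,d-1$ of $n$ bits each. A *clause* is a disjunction of one to three literals of the form $a_{j,b}=\alpha$. Each clause has an *owner* block, and mentions only its owner and block $0$.

A *verifier* $\mathcal V$ is an acyclic decision process that ends at clauses in place of final contexts. A policy of $\mathcal V$ *accepts* $a$ if every clause it reaches with positive probability is true on $a$. A verifier has three parameters.

- *Depth $h$:* at most $h$ decisions precede a clause.
- *Granularity $w$*, an integer: every policy reaches every clause with probability either $0$ or at least $1/w$.
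- *Cover complexity at most $Q$:* some deterministic algorithm reads at most $Q$ blocks of any memory $a$, including every block mentioned by a clause that some policy accepting $a$ reaches.

**Theorem 4 (Lifting).** *There is an absolute constant $c>0$ such that the following holds for all large $d$ and all $n\le d$. From $\mathcal V$, one can construct in randomized polynomial time an instance of depth $h+2$ with $nd^2\le k\le O(nd^2\log d)$. With probability at least $1-1/d$, it has these properties for all $T\ge k^3$.*

*(a) If $\mathcal V$ has cover complexity at most $Q$, where $Q\ge2$, then $\mathrm{Regret}^Q_T\in\widetilde O(\sqrt{Qnd/T})$.*

*(b) Let $1\le q\le d$, and let $\mathcal A$ be a $B$-batch learner with*

$$\mathrm{Regret}_T(\mathcal A)\le\frac{c}{nw\log^3d}\sqrt{\frac{qd}{T}}.$$

*Then some randomized algorithm reads at most $q$ blocks besides block $0$, in at most $B$ parallel rounds, and outputs an accepting policy with probability at least $3/4$ whenever one exists. It runs $\mathcal A$ once as a black box, with overhead polynomial in $T$ and the size of the instance.*

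The difficulty is that the rewards are unrestricted. They need not encode any memory, and could make a literal and its negation both look true. We add interventions that profit from such violations, so a verifier policy that relies on a violation never beats them. These interventions form the rows and columns of a grid, which lets a learner compare them cheaply. Secret sharing prevents the same cheap measurements from revealing the memory.

Appendices B–D prove Theorem 4, and Appendix E deduces Theorems 2 and 3.

## 5 Conclusions

From depth three onwards, optimal exploration does not reduce to a bounded number of experimental designs. Unless $\mathsf{NP}=\mathsf{RP}$, it does not reduce to any polynomial-time computation. Within either class of learners, one round of convex exploration already has the best possible exponent in its ratio to the minimax regret.

Our construction uses the fact that reward arrives only at the last stage, as in the model of Madhavan et al. It does not cover models in which every intervention has its own unknown reward. We also leave open the best dependence on $B$ in Theorem 2, and the extension of Theorem 1 to general causal graphs at the final contexts.

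## A Proof of Theorem 1

We repeatedly use that, for $0\le\Delta\le1/4$, the KL divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+\Delta)$ is at most $4\Delta^2$ in either direction.

### A.1 The upper bound

The function $\mu\mapsto\max_p\sum_ip_i\mu_i^{-1/2}$ is a maximum of convex functions. Backward induction computes its value and a subgradient. The set $\mathcal P$ is a projection of the polytope of context–intervention flows, and every flow is realized by a randomized policy. Hence the ellipsoid method carries out Step 1 in polynomial time.

Each arm at $i$ is pulled $\mathrm{Bin}(T,\mu_i/2)$ times. By the Chernoff and Hoeffding bounds, with probability $1-1/T$ every mean is estimated within $O(\sqrt{\log T/(T\mu_i)})$. (This is trivial when $T\mu_i=O(\log T)$.) Every policy value is then estimated within $O(\sqrt{\lambda\log T/T})$, which proves the upper bound.

### A.2 The lower bound

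Let $\mathcal A$ have regret $\varepsilon$. Let $\mu^0\in\mathcal P$ be its expected average distribution of final contexts in the *null* environment, where all means are $1/2$.

Let $\mu^1$ maximize $\sum_i\log\mu_i$ over $\mathcal P$. First-order optimality gives $\sum_ip_i/\mu^1_i\le k$ for all $p\in\mathcal P$, so $\lambda\le2k$ by Jensen's inequality. Put $\mu=(\mu^0+\mu^1)/2$ and $\sigma_i=\min\{1,(T\mu_i)^{-1/2}\}$. Then

$$\sum_ip_i/\mu_i\le2k\quad\text{for all }p\in\mathcal P.\tag{2}$$

Call $\mathrm{val}(\pi)-1/2$ the *gain* of $\pi$.

**Claim A.1.** *For every $p\in\mathcal P$, $\rho:=(\sum_ip_i^2\sigma_i^2)^{1/2}\le32\varepsilon$.*

*Proof.* Let $\Delta_i=p_i\sigma_i^2/(8\rho)\le1/8$. Environment $b\in\{0,1\}$ raises the mean of arm $b$ at each $i$ from $1/2$ to $1/2+\Delta_i$. Both environments have optimal gain $v=\max_{p'}\langle p',\Delta\rangle\ge\rho/8$.

The two gains of any policy are nonnegative and sum to at most $v$. So for some $b$, the policy returned under the null has expected gain at most $v/2$ in environment $b$.

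The KL divergence from the null transcript to the transcript in environment $b$ is at most $4T\sum_i\mu_i^0\Delta_i^2\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$. The expected gain of $\mathcal A$ in environment $b$ is therefore at most $3v/4$, so $\varepsilon\ge v/4\ge\rho/32$. ∎

**Claim A.2.** *$\max_p\langle p,\sigma\rangle\le40k^{1/4}\varepsilon$.*

*Proof.* Now let $\Delta_i=\sigma_i/(4k^{1/4})$ and $v=\max_p\langle p,\Delta\rangle$. Draw independent uniform bits $Z_i$, and raise arm $Z_i$ at $i$ by $\Delta_i$. The optimal gain is $v$ for every $Z$.

Let $\mathcal H$ be the transcript, including the learner's coins, and put $\beta_i=|2\Pr[Z_i=1\mid\mathcal H]-1|$. Let $\bar\mu\in\mathcal P$ be the learner's expected average distribution under this prior. We apply Pinsker's inequality, independence of the $Z_i$, comparison with the null transcript, and (2), in that order:

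$$\sum_i\mathbb E\beta_i^2\le2\sum_iI(Z_i;\mathcal H)\le2I(Z;\mathcal H)\le8T\sum_i\bar\mu_i\Delta_i^2\le\sqrt k.$$

Let $\widehat p$ be the final distribution of $\widehat\pi$. By Cauchy–Schwarz and Claim A.1,

$$v-\varepsilon\le\mathbb E\sum_i\widehat p_i\Delta_i\frac{1+\beta_i}2\le\frac v2+\frac12\cdot\frac{32\varepsilon}{4k^{1/4}}\cdot k^{1/4}.$$

Hence $v\le10\varepsilon$. ∎

By (2), the contexts with $T\mu_i<1$ contribute at most $2k/T$ to $\sum_ip_i(T\mu_i)^{-1/2}$. Thus

$$\sqrt{\lambda/(2T)}\le40k^{1/4}\varepsilon+2k/T.$$

Taking $p=\mu$ in (1) shows $\lambda\ge2$. Since $T\ge16k^2$, the last term is at most half of the left side. This proves Theorem 1. ∎

## B The Construction in Detail

Let $r$ be the least even integer with $(r/6)^{r/2}\ge d^8$. Then $r=O(\log d/\log\log d)$. Put $\eta=1/(8nrw)$.

### B.1 Rows and columns

A *slot* is a tuple $e=(j,s,b,g)$, consisting of a block $j$, a *cell* $s\in\mathbb Z_d$, a bit index $b\in[n]$, and a share index $g\in[r]$. The $r$ slots with a common $(j,s,b)$ form a *group*.

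Draw independent uniform shifts $z_{j,g}\in\mathbb Z_d$. *Row* $j$ consists of all slots of block $j$. For $g\in[r]$ and $m\in\mathbb Z_d$, *column* $(g,m)$ consists of all slots $(j,s,b,g)$ with $s+z_{j,g}=m$. A *line* is a row or a column. The rows partition the slots, as do the columns, and every row meets every column in exactly $n$ slots.

A set of columns *covers* block $j$ if it contains at least $r/2$ slots of some group in row $j$.

**Lemma 1.** *With probability at least $1-1/d$, every set of $t\le d$ columns covers at most $t$ blocks.*

*Proof.* The case $t=0$ is trivial. Fix $t\ge1$ columns and a pair $(j,s)$. The number of $g$ for which column $(g,s+z_{j,g})$ is chosen is a sum of independent indicators, with mean $t/d\le1$. It is at least $r/2$ with probability at most $1/(r/2)!\le(6/r)^{r/2}\le d^{-8}$.

So each block is covered with probability at most $d^{-7}$, independently of the others. Some set of $t$ columns covers $t$ or more blocks with probability at most $(rd)^td^td^{-7t}\le d^{-4t}$. Sum over $t$. ∎

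From now on we fix shifts that satisfy Lemma 1.

### B.2 The instance

The final contexts are $\top$, $\bot$, and two contexts $e^0,e^1$ for each slot $e$. Thus $k=2rnd^2+2\le d^4$. The other contexts are as follows.

1. The contexts of $\mathcal V$ are retained. A move to a clause $\psi$ is replaced by a move to the context $(\psi,s)$, with $s$ a fresh uniform cell.
2. The start context has one additional intervention for each line. It leads to a uniform slot of that line.
3. Each slot $e$ is a context with four interventions. They lead to a uniform element of $\{\top,\bot\}$, $\{e^0,\bot\}$, $\{e^1,\bot\}$, and $\{e^0,e^1\}$, respectively.
4. At $(\psi,s)$, an intervention names a literal $a_{j,b}=\alpha$ of $\psi$ and a string $y\in\{0,1\}^r$ of parity $\alpha$. It leads to $(j,s,b,g)^{y_g}$ with probability $\frac1{4nr}$ for each $g$, to $\top$ with probability $\frac12(1+\eta-\frac1{2n})$, and to $\bot$ with probability $\frac12(1-\eta)$.

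The depth is $h+2$. The construction takes polynomial time because $2^r=d^{o(1)}$.

### B.3 The penalty lemma

Fix arbitrary reward means. Let $v_i$ be the larger mean at final context $i$, and put $x_i=v_i-v_\bot$ and $\theta=x_\top$. The *score* of a policy is $2(\mathrm{val}(\pi)-v_\bot)$. The best score from slot $e$ is

$$\phi_e=\max\{\theta,\ x_{e^0},\ x_{e^1},\ x_{e^0}+x_{e^1}\}.$$

The best score through a line $\ell$ is the average $\Phi_\ell$ of $\phi_e$ over $\ell$. Let $G=\max_\ell\Phi_\ell$, and note that $G\ge\theta$.

For a group $\Gamma=(j,s,b)$, define

$$S_\alpha(\Gamma)=\max_{y\text{ of parity }\alpha}\ \frac1r\sum_{g=1}^rx_{(j,s,b,g)^{y_g}}.$$

The best score obtained by naming the literal $a_{j,b}=\alpha$ in cell $s$ is

$$(1+\eta)\theta+\frac{S_\alpha(\Gamma)-\theta}{2n}.\tag{3}$$

**Lemma 2.** *Let $\xi\ge0$, and let $a^{(s)}$ be a memory for each cell $s$. Suppose that $S_\alpha(\Gamma)\ge S_{1-\alpha}(\Gamma)-2\xi$ whenever $\Gamma=(j,s,b)$ and $\alpha=a^{(s)}_{j,b}$. Then any policy with score above $G+\xi$ follows a policy of $\mathcal V$ that accepts $a^{(s)}$ for more than half of the cells $s$.*

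*Proof.* A policy that picks a line has score at most $G$, so consider one that follows $\mathcal V$.

Write $\bar\phi(\Gamma)$ for the average of $\phi_e$ over $\Gamma$. Clearly $S_\alpha(\Gamma)\le\bar\phi(\Gamma)$. Two strings of opposite parity differ at some slot $e$, and there $x_{e^0}+x_{e^1}\le\phi_e\le2\phi_e-\theta$. Hence

$$S_0(\Gamma)+S_1(\Gamma)\le2\bar\phi(\Gamma)-\theta/r.$$

For a literal that is false on $a^{(s)}$, the hypothesis then gives

$$S_\alpha(\Gamma)\le\bar\phi(\Gamma)-\frac\theta{2r}+\xi.\tag{4}$$

Fix a clause with owner $j$. Every $\bar\phi-\theta$ is nonnegative, so the group $\Gamma$ that the policy names in cell $s$ satisfies

$$\bar\phi(\Gamma)-\theta\le\sum_{j'\in\{0,j\}}\sum_{b=1}^n\big(\bar\phi(j',s,b)-\theta\big).$$

The right side averages over $s$ to at most $2n(G-\theta)$. By (3), the score is at most $G+\eta\theta$. This settles the case $\theta\le0$.

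Now let $\theta>0$, and let $f$ be the probability that the named literal is false on $a^{(s)}$. By (4), the score is at most

$$G+\eta\theta-\frac{f\theta}{4nr}+\xi.$$

If the policy fails to accept $a^{(s)}$ for at least half of the cells, then $f\ge1/(2w)$. In that case $f\theta/(4nr)\ge\eta\theta$, and the score is at most $G+\xi$. ∎

## C Proof of Theorem 4(a)

A *scan* of a line at accuracy $\zeta\le1$ lasts $O(ndr\zeta^{-2}\log T)$ rounds. Each round selects that line at the start and then acts uniformly at random.

Every arm at $\top$, at $\bot$, and at the final contexts of the line's slots is pulled with probability $\Omega(1/(ndr))$ per round. So with probability at least $1-T^{-3}$, the scan estimates all these means within $\zeta$. A scan needs no reward feedback while it runs.

**Lemma 3.** *Let $\xi=2^{-t_*}\in[1/T,1]$ with $t_*$ an integer. One batch of $\widetilde O(nd/\xi^2)$ rounds, if it fits in the budget, estimates every $\Phi_\ell$ within $O(\xi\log T)$ with probability $1-O(1/T)$.*

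*Proof.* Let $A_{j,C}$ be the average of $\phi_e$ over the intersection of row $j$ and column $C$. Then $\Phi_j$ is the mean of $A_{j,C}$ over a uniform column $C$. A successful scan of $C$ at accuracy $2^{-t}$ gives plug-in estimates $A^t_{j,C}$ with error at most $4\cdot2^{-t}$, for all rows $j$ at once. Set $A^{-1}_{j,C}=0$.

For each $t=0,\dots,t_*$, draw $m_t=\lceil4^{t_*-t}\log T\rceil$ independent uniform columns. Scan each at accuracy $2^{-t}$, and also at accuracy $2^{1-t}$ if $t\ge1$. Average the differences $A^t_{j,C}-A^{t-1}_{j,C}$. The sum of these averages over $t$ is our estimate of $\Phi_j$. Each level costs $O(ndr\xi^{-2}\log^2T)$ rounds.

For the analysis, clip each $A^t_{j,C}$, $t\ge0$, to the interval $A_{j,C}\pm4\cdot2^{-t}$. This changes nothing unless a scan fails. The expectation of the clipped estimate telescopes to within $4\xi$ of $\Phi_j$.

The summands at level $t$ are independent and bounded by $12\cdot2^{-t}$. By Hoeffding's inequality, their average is within $O(\xi)$ of its mean with probability $1-T^{-3}$. Take a union bound over rows, levels, and scans. Exchanging the roles of rows and columns gives the estimates for columns. ∎

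A scan of row $j$ at accuracy $\xi$ *decodes* block $j$ in every cell: let $a^{(s)}_{j,b}$ be the bit $\alpha$ with the larger empirical $S_\alpha(j,s,b)$. The term $v_\bot$ cancels in this comparison, so successful scans satisfy the hypothesis of Lemma 2.

> **Algorithm 2: Learning from a cover**
> 1. Estimate all $\Phi_\ell$ by Lemma 3.
> 2. Scan the line with the largest estimate at accuracy $\xi$.
> 3. Draw $\lceil\log_2T\rceil$ independent uniform cells. For each drawn cell $s$, run the covering algorithm on $a^{(s)}$. When a block is first requested, scan its row at accuracy $\xi$ and decode it.
> 4. Return the empirically best policy among those that reach only final contexts scanned in Steps 2 and 3.

The runs in Step 3 proceed in parallel and take $Q$ batches. Steps 1 and 2 share the first two of these batches. The total cost is $\widetilde O(Qnd/\xi^2)$. Choose the smallest dyadic $\xi\le1$ for which this fits in $T$; if there is none, the claimed bound is trivial. Then $\xi\in\widetilde O(\sqrt{Qnd/T})$.

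For the analysis, draw the Step 3 scans of all $d$ rows in advance. This defines every $a^{(s)}$ independently of the drawn cells. With probability $1-O(1/T)$, all scans succeed and Lemma 3 holds. Step 4 then returns a policy within $2\xi$ of the best eligible one. Let $\pi^*$ be an optimal policy.

- If the score of $\pi^*$ is at most $G+\xi$, then the line scanned in Step 2 supplies an eligible policy within $O(\xi\log T)$ of optimal.
- Otherwise, Lemma 2 shows that $\pi^*$ accepts $a^{(s)}$ for more than half of the cells. With probability at least $1-1/T$, one such cell is drawn. The covering algorithm then requests every block mentioned by a clause that $\pi^*$ reaches, so $\pi^*$ is eligible.

The expected regret is $O(\xi\log T+1/T)$. ∎

## D Proof of Theorem 4(b)

Put $N=\lceil4T/(qd)\rceil$. Let $\theta$ be the largest power of two that is at most $1/(32r\sqrt{N\log d})$. For a small enough constant $c$, the hypothesis gives $\mathrm{Regret}_T(\mathcal A)\le\eta\theta/16$.

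### D.1 The hard rewards

Let $a$ be a memory with an accepting policy. Independently for each group $(j,s,b)$, draw *shares* $Y_e\in\{0,1\}$ for its slots, uniformly subject to having parity $a_{j,b}$. Give both arms mean $1/2+\theta$ at $\top$ and at each $e^{Y_e}$, and mean $1/2$ elsewhere. Running $\mathcal A$ on these rewards is the *real experiment*.

Every line has score $\theta$. An accepting policy attains $(1+\eta)\theta$ by naming true literals and their actual shares.

Naming a false literal gets at least one share wrong, which loses at least $\theta/(2nr)$ in (3). So a non-accepting verifier policy has score at most $(1+\eta)\theta-\theta/(2nrw)\le\theta$.

Every output that does not follow an accepting policy therefore has regret at least $\eta\theta/2$. By Markov's inequality, $\mathcal A$ outputs an accepting policy with probability at least $7/8$.

### D.2 The query algorithm

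The query algorithm runs $\mathcal A$ and samples the transitions itself. It *charges* each round to one line: the line selected at the start, or else the row of the owner of the clause reached. A line is *heavy* once it has been charged more than $dN/4$ rounds. At most $q$ lines ever become heavy.

Block $j$ is *exposed* if $j=0$, or row $j$ is heavy, or the heavy columns cover $j$. By Lemma 1, at most $q$ blocks besides block $0$ are ever exposed.

When $\mathcal A$ requests rewards, the algorithm first reads all exposed blocks not yet read, in parallel. It then considers the prior in which the shares of read blocks have the correct parities, and all other shares are independent and uniform. It samples the pending rewards from the predictive distribution under this prior, given the rewards already released. At the end, it outputs the verifier part of $\widehat\pi$, or an arbitrary policy if $\widehat\pi$ picks a line.

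This takes at most $B$ rounds of reads. The posterior is a product over groups, each supported on at most $2^r$ strings. It can therefore be sampled in polynomial time with negligible error.

### D.3 Comparing the two experiments

Given some released rewards, let $\mathcal L_e^y$ be the likelihood of those seen at $e^0$ and $e^1$ when $Y_e=y$. Put

$$\beta_e=\frac{\mathcal L^0_e-\mathcal L^1_e}{\mathcal L^0_e+\mathcal L^1_e}.$$

For a group $\Gamma$, the likelihoods under independent shares and under shares of parity $\alpha$ are

$$\mathcal L^{\rm free}_\Gamma=\prod_{e\in\Gamma}\frac{\mathcal L^0_e+\mathcal L^1_e}2,\qquad \mathcal L^\alpha_\Gamma=\mathcal L^{\rm free}_\Gamma\Big(1+(-1)^\alpha\prod_{e\in\Gamma}\beta_e\Big).$$

The times at which blocks are read depend only on the transcript, so they are defined in both experiments. Let $D_\Gamma$ be the data released strictly before the request at which the block of $\Gamma$ is read. If that block is never read, let $D_\Gamma$ be all released data.

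With $\alpha$ its true parity, $\Gamma$ contributes the factor $\mathcal L^\alpha_\Gamma(\text{all data})$ to the probability of a transcript in the real experiment. In the simulation, its predictive probabilities telescope to

$$\mathcal L^{\rm free}_\Gamma(D_\Gamma)\cdot\frac{\mathcal L^\alpha_\Gamma(\text{all data})}{\mathcal L^\alpha_\Gamma(D_\Gamma)}.$$

The learner's coins, the transitions, and the rewards at $\top$ and $\bot$ contribute equally to both experiments. Hence

$$\frac{\Pr_{\rm real}[\text{transcript}]}{\Pr_{\rm sim}[\text{transcript}]}=\prod_\Gamma\Big(1\pm\prod_{e\in\Gamma}\beta_e(D_\Gamma)\Big).\tag{5}$$

### D.4 Bounding the probability of the bad event

The *position* of a round is its cell if it is charged to a row, and its block if it is charged to a column. Given the past and the charged line, the position is uniform on $d$ values. In the real experiment, we may thus draw in advance an i.i.d. list of positions for each line. Given $Y$, we may also draw an i.i.d. list of rewards for each final context. Define two good events.

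| Event | Condition |
|---|---|
| $E_1$ | For every line, no value occurs more than $N/2$ times among its first $\lfloor dN/4\rfloor$ positions. |
| $E_2$ | For every final context and every $t\le N$, the log-likelihood ratio of $\mathrm{Ber}(1/2+\theta)$ to $\mathrm{Ber}(1/2)$ on its first $t$ rewards lies in $[-1/r,1/r]$. |

**Lemma 4.** *In the real experiment, $\Pr[E_1\cap E_2]\ge1-O(d^{-4})$.*

*Proof.* Since $T\ge k^3\ge d^6$, we have $N\ge d^4$. The Chernoff bound gives $\Pr[\neg E_1]\le(r+1)d^2e^{-N/12}$.

For $E_2$, each increment of the log-likelihood ratio lies in $[-4\theta,4\theta]$, and its mean has magnitude at most $4\theta^2$. The total drift is at most $4N\theta^2\le1/(2r)$. By the maximal form of Hoeffding's inequality, some centered partial sum exceeds $1/(2r)$ in magnitude with probability at most

$$2\exp\big(-1/(128r^2N\theta^2)\big)\le2d^{-8}.$$

Take a union bound over the $k\le d^4$ final contexts. ∎

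**Lemma 5.** *On $E_1\cap E_2$, the ratio (5) is at most $1+2d^{-5}$.*

*Proof.* If $D_\Gamma$ is empty, the factor of $\Gamma$ equals $1$. This includes all groups of block $0$. Otherwise $D_\Gamma$ ends at a request at which the block $j\ne0$ of $\Gamma$ was not exposed. At that time row $j$ was not heavy, and more than $r/2$ slots of $\Gamma$ lay in columns that were not heavy.

Let $e=(j,s,b,g)$ be such a slot. A round that reaches $e^0$ or $e^1$ is charged either to row $j$ with position $s$, or to the column of $e$ with position $j$. By $E_1$, there were at most $N$ such rounds. By $E_2$, $|\log(\mathcal L_e^0/\mathcal L_e^1)|\le2/r$, so $|\beta_e|\le\tanh(1/r)\le1/r$.

All other slots have $|\beta_e|\le1$. Each factor of (5) is therefore at most $1+r^{-r/2}\le1+d^{-8}$, and there are $nd^2\le d^3$ groups. ∎

By Lemmas 4 and 5, the simulation outputs an accepting policy with probability at least $(7/8-O(d^{-4}))/(1+2d^{-5})$. For large $d$ this exceeds $3/4$, with room for the sampling error. ∎

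## E Lower Bounds

### E.1 Proof of Theorem 2

**The memory.** Let $W=2^n$. The blocks are block $0$, which has level $0$, and the pairs $(t,u)$ with level $t\in[B]$ and $u\in\{0,1\}^n$. Thus $d=BW+1$. A memory determines a *chain*: $u_1$ is the content of block $0$, and $u_{t+1}$ is the content of block $(t,u_t)$. We also write block $0$ as $(0,u_0)$ with $u_0=0^n$.

**The verifier.** A *claim* $(t,u,t',u')$ asserts that following pointers from $(t,u)$ gives the value $u'$ at level $t'$.

- A claim with $t'-t\ge2$ is a context. An intervention names the value at level $\lfloor(t+t')/2\rfloor$. The process moves to one of the two resulting claims, with probability proportional to its length.
- A move to a claim with $t'=t+1$ is a move to a uniformly chosen one of the $n$ unit clauses saying that block $(t,u)$ contains $u'$. Their owner is $(t,u)$.
- At the start, an intervention names both $u_{B+1}$ and the midpoint value for the claim $(0,u_0,B+1,u_{B+1})$.

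This verifier has depth $\lceil\log_2(B+1)\rceil$ and size $\mathrm{poly}(d)$. A policy specifies one sequence $u_1,\dots,u_{B+1}$, and reaches each of the corresponding $(B+1)n$ clauses with equal probability. It accepts exactly when its sequence is the chain. So $w=(B+1)n$, and following the chain shows that the cover complexity is at most $B+1$.

For the depth-three version, let the start intervention name the whole sequence. Nothing else changes.

Since $n\le\log_2d$, Theorem 4(a) gives the upper bound.

**The query lower bound.** Take $q=W/4$. Draw $u_1,\dots,u_{B+1}$ independently and uniformly, write this chain into the memory, and fill all other blocks with $0^n$. Fix the coins of a $B$-round algorithm that reads at most $q$ blocks besides block $0$.

Consider a modified game in which round $t$ answers every read at level $t$ or higher with $0^n$. In this game, the answers through round $t$ depend only on $u_1,\dots,u_t$. The reads of round $t$ are therefore independent of $u_t,\dots,u_{B+1}$, and each read at level $t$ or higher lies on the chain with probability $1/W$.

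The two games agree unless such a read lies on the chain, which has probability at most $q/W$. The output of the modified game is independent of $u_{B+1}$. So the algorithm finds the chain with probability at most $(q+1)/W<3/4$.

By Theorem 4(b), every $B$-batch learner has regret greater than

$$\frac{c}{(B+1)n^2\log^3d}\sqrt{\frac{Wd}{4T}}\in\widetilde\Omega\Big(\frac{k^{1/2}}{B^{3/2}\sqrt T}\Big).\qquad∎$$

### E.2 Proof of Theorem 3

**Lemma 6.** *Fix $\epsilon\in(0,1/4)$ and an integer $\gamma\ge3$. Let $F(X,u)$ be a Boolean circuit of sufficiently large size $\nu$, counting inputs, such that each $X$ has at most one witness $u$ with $F(X,u)=1$. One can construct in randomized polynomial time a depth-three instance that, with probability $1-o(1)$, has the following properties for $T=k^\gamma$.*

*(i) $\mathrm{Regret}^*_T\le k^{1/4+\epsilon}/\sqrt T$.*

*(ii) Given black-box access to a learner with regret at most $k^{1/2-\epsilon}/\sqrt T$, one can find the witness of any $X$ that has one, in polynomial time and with probability at least $2/3$.*

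*Proof.* Let $A=\lceil2/\epsilon\rceil$, and let $D=2^\kappa$ be the least power of two that is at least $\nu^A$. Use block $0$ and one further block for each $j\in\mathbb F_2^\kappa$, so $d=D+1$.

Block $0$ holds $X$ and a matrix $H\in\mathbb F_2^{\kappa\times|u|}$. Block $j$ holds a candidate $u$ and auxiliary gate values. Let $\varphi_j$ be the standard gate-by-gate 3-CNF for the statement

$$F(X,u)=1\quad\text{and}\quad Hu=j.$$

The verifier has one context, where intervention $j$ leads to a uniform clause of $\varphi_j$, with owner $j$. We have $n,w=O(\nu\kappa)$ and $d^2\le k\le d^{2+2/A}$.

The cover complexity is at most two: read block $0$, find the witness $u$ by exhaustive search, and read block $Hu$ if there is a witness. Theorem 4(a) gives regret at most $d^{1/2+1/A}/\sqrt T$, which proves (i).

For (ii), take $q=D/32-1$. The threshold in Theorem 4(b) is at least $d^{1-3/A}/\sqrt T\ge k^{1/2-\epsilon}/\sqrt T$, so we obtain an efficient query algorithm. Say that it *touches* $j\in\mathbb F_2^\kappa$ if it reads block $j$ or outputs $j$. It touches at most $D/32$ values. Fix $X$ with witness $u$.

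*Listing hash values.* Given $H$, run the query algorithm on the memory with $(X,H)$ in block $0$ and zeros elsewhere. We claim that it touches $Hu$ with probability at least $3/4$.

To see this, consider the memory in which block $Hu$ holds $u$ and the correct gate values, and which is otherwise the same. There the algorithm outputs $Hu$ with probability at least $3/4$. With the same coins, the two runs coincide until block $Hu$ is read. This proves the claim.

Repeat the run $O(\log\nu)$ times, and let $J$ be the set of values touched in at least half of the runs. Then $|J|\le D/16$, and $Hu\in J$ except with probability $1/(10\nu)$. Computing $J$ requires no knowledge of $u$.

*Recovering the witness.* Maintain a list of at most $D$ strings of a common length, one of which is a prefix of $u$. Start with the empty string. Extend every string by one bit in both ways, obtaining at most $2D$ strings of some length $t$.

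Choose $H$ uniformly among the matrices supported on the first $t$ columns, and let $n_j$ be the number of listed strings that hash to $j$. Distinct strings collide with probability $1/D$, so $\mathbb E\sum_jn_j^2\le6D$. Resample until $\sum_jn_j^2\le12D$; $O(\log\nu)$ attempts suffice except with probability $1/(10\nu)$.

Compute $J$, and keep only the strings that hash into $J$. The prefix of $u$ survives whenever $Hu\in J$. By Cauchy–Schwarz, at most $\sqrt{12D\,|J|}<D$ strings survive. After $|u|\le\nu$ steps, test each remaining string with $F$. The total failure probability is at most $1/5$. ∎

**Part (a).** Valiant and Vazirani (1986) proved that $\mathsf{NP}=\mathsf{RP}$ if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every circuit that has exactly one.

Apply Lemma 6 to such a circuit, with $X$ empty and $\epsilon=\delta/3$. By (i), a learner as in part (a) has regret at most $k^{1/2-2\epsilon}/\sqrt T$. By (ii), it finds the assignment.

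**Part (b).** Let $\varphi$ be a 3-CNF of size $\nu$. We may assume that the all-zero assignment does not satisfy it. Take $\epsilon=\delta/3$, and take $A,D,d,q$ as in Lemma 6. The verifier picks a block $j\ne0$ and tests a uniform clause of $\varphi$ on that block. Here $n,w\le\nu$, so the estimates of Lemma 6 apply.

If $\varphi$ is unsatisfiable, no policy ever accepts. The cover complexity is then trivially at most two, and $\mathrm{Regret}^*_T\le k^{1/4+\epsilon}/\sqrt T$.

If $\varphi$ is satisfiable, place a satisfying assignment in a uniformly random block $j\neq0$, with zeros elsewhere. An algorithm with $q$ reads identifies this block with probability at most $(q+1)/D<3/4$. Theorem 4(b) then gives $\mathrm{Regret}^*_T\ge k^{1/2-\epsilon}/\sqrt T$.

An approximation within $k^{1/4-\delta}$ distinguishes the two cases. Thus $\mathsf{NP}\subseteq\mathsf{BPP}$, which implies $\mathsf{NP}=\mathsf{RP}$ by self-reducibility.

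**Part (c).** Take a language in $\mathsf{UP}\setminus\mathsf{P/poly}$. For each large input length, apply Lemma 6 with $\epsilon=\delta$ to its witness-checking circuit, and fix a successful outcome of the construction. The resulting instance does not depend on the input $X$, and it satisfies (i).

Suppose that polynomial-size learners had regret at most $k^{1/2-\delta}/\sqrt T$ on all but finitely many of these instances. By (ii), the language would have polynomial-size randomized circuits. It would then lie in $\mathsf{P/poly}$, a contradiction. ∎
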